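# Sharp Regret Bounds for Variational Bayesian Optimistic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of optimistic policies that O'Donoghue and Lattimore introduced for stochastic bandits, which contains both Thompson sampling and variational Bayesian optimistic sampling (VBOS). Their Bayesian regret bound for $A$ arms and $T$ rounds is $O(\sqrt{AT\log A\log T})$. We show that the true worst-case rate is $\Theta(\sqrt{AT\log A})$ once $T\ge A\log A$. The upper bound allows any dependence between the arms, and the lower bound holds for VBOS itself, which is therefore not minimax optimal. We then identify a convex subset of the optimistic set, still containing Thompson sampling, on which every algorithm attains the minimax rate $O(\sqrt{AT})$. A policy in this subset can be computed from the posterior marginals alone, by a concave maximization that reduces to a one-dimensional search. Finally, we prove that every optimistic algorithm adapts to the gaps between the arms. In particular its regret grows at most like $\log^2T$ when the prior has bounded conditional densities.

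## 1 Introduction

This paper is about Bayesian algorithms for the stochastic multi-armed bandit. The best known is Thompson sampling (TS), which pulls each arm with its posterior probability of being the best [18]. O'Donoghue and Lattimore [13] placed the TS policy inside a convex set of 'optimistic' policies. Their main theorem [13, Thm. 2] states that any algorithm that stays in this set has Bayesian regret at most
$$\sqrt{2AT\log A\,(1+\log T)}.\tag{1}$$
They also gave an algorithm, VBOS, that finds an optimistic policy by convex optimization. Unlike TS, it needs only the marginals of the posterior and returns its policy explicitly.

Later work has widened the scope of (1) but kept both logarithms. Tarbouriech et al. [17] extended it to Markov decision processes. For Gaussian priors and noise, Menet et al. [12] proved that VBOS has regret $O(\sqrt{T\gamma_T\log A})$. The information gain $\gamma_T$ can be small when arms are correlated, but has order $A\log(1+T/A)$ when they are independent. By contrast, TS has regret $O(\sqrt{AT})$ for bounded rewards [6, 10], and no algorithm can improve on that order [4]. These results leave open whether the logarithms come from the analysis or from the policies, and whether a variational algorithm can avoid them.

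We answer both questions. The factor $\sqrt{\log T}$ can be removed for the whole optimistic set. The factor $\sqrt{\log A}$ cannot, even for VBOS. It disappears under one additional condition on the policy, which holds for TS and for the maximizer of a tighter variational objective.

### 1.1 Contributions

1. We prove an $O(\sqrt{AT\log A})$ regret bound for every optimistic algorithm, with no assumption on how the posteriors concentrate (Theorem 1). The same argument improves the bound of [13] for zero-sum games.
2. We prove a matching lower bound for VBOS (Theorem 2).
3. We prove a logarithmic gap-dependent bound for every optimistic algorithm (Theorem 3).
4. We define the *ordered* optimistic set and prove an $O(\sqrt{AT})$ bound for all of its members when $T\ge A\log A$ (Theorem 4). This gives a minimax optimal variational algorithm that uses only posterior marginals and does not need to know $T$.

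### 1.2 Preliminaries

There are $A\ge2$ arms, whose means $\mu\in\mathbb R^A$ are drawn from a prior $\phi$. The $n$th pull of arm $i$ returns $\mu_i+\eta_{i,n}$, and the agent knows the joint law of $(\mu,\eta)$. A random variable $X$ is $1$-sub-Gaussian if $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. We assume throughout that:

- each $\mu_i-\mathbb E\mu_i$ is $1$-sub-Gaussian;
- given $\mu$, the variables $\eta_{i,n}$ are independent and $1$-sub-Gaussian.

The entries of $\mu$ may depend on one another in any way.

Let $\mathcal F_t$ be the information available before the pull in round $t$, and write $\mathbb E^t$ and $\mathbb P^t$ for conditioning on it. The agent chooses an $\mathcal F_t$-measurable policy $\pi^t$ in the simplex $\Delta_A$ and draws $a_t\sim\pi^t$ with fresh randomness. Its Bayesian regret is
$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\big(\max_i\mu_i-\mu_{a_t}\big).$$
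We list the arms as $i_1,\dots,i_A$ in decreasing order of their means, with ties broken by index, and put $i^\star=i_1$.

## 2 The regret of optimistic policies

For a random variable $X$ and $y\ge0$ define the *bonus*
$$b_X(y)=\inf_{\tau>0}\ \tau\big(\log\mathbb Ee^{(X-\mathbb EX)/\tau}+y\big).\tag{2}$$
This is the variational form of the inverse rate function $(\Psi_X^*)^{-1}(y)$ used in [13]. It is nonnegative and concave in $y$, and $b_{sX+c}=s\,b_X$ for constants $s>0$ and $c$. We write $b_i^t$ for the bonus of $\mu_i$ under $\mathbb P^t$.

**Definition 1** ([13]). The optimism map and the optimistic set are
$$\mathcal G^t(\pi)=\sum_{i:\pi_i>0}\pi_i\big(\mathbb E^t\mu_i+b_i^t(-\log\pi_i)\big),\qquad \mathcal P^t=\{\pi\in\Delta_A:\mathbb E^t\max_i\mu_i\le\mathcal G^t(\pi)\}.$$

An algorithm is *optimistic* if $\pi^t\in\mathcal P^t$ in every round. TS is optimistic, and so is VBOS, which plays a maximizer of $\mathcal G^t$. The tower property gives, for any optimistic algorithm [13, Lem. 3],
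$$\mathrm{BayesRegret}(T)\le\mathbb E\sum_{t=1}^Tb^t_{a_t}(-\log\pi^t_{a_t}).\tag{3}$$
The proofs of all the results below are in the appendix.

### 2.1 Bounding the cumulative bonus

The proof of (1) treats the posterior of an arm after $n$ pulls as sub-Gaussian with variance proxy $1/(n+1)$. This is correct for Gaussian priors and noise, but it does not follow from sub-Gaussianity alone. For example, let $\mu_1$ be a random sign, independent of the other arms, with standard Gaussian noise. If the observed rewards of arm $1$ sum to $s$, its posterior variance is $1/\cosh^2s$. This can be close to one after any number of pulls.

We instead use the fact that empirical means concentrate, and transfer this to the posteriors on average.

**Lemma 1.** *For any algorithm, and any random variables $y_t\ge0$ with $\mathbb E\sum_{t=1}^Te^{y_t}\le BT$,*
$$\mathbb E\sum_{t=1}^Tb^t_{a_t}(y_t)\le\big(\sqrt{8\log B+14}+3\big)\sqrt{AT}.$$

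For $y_t=-\log\pi^t_{a_t}$, the expectation $\mathbb E^te^{y_t}$ is the size of the support of $\pi^t$, so we may take $B=A$. This exponential moment carries more information than the entropy bound $\mathbb E^ty_t\le\log A$ used in [13], and it is what removes $\log T$.

**Theorem 1.** *Every optimistic algorithm satisfies*
$$\mathrm{BayesRegret}(T)\le\big(\sqrt{8\log A+14}+3\big)\sqrt{AT}.$$

### 2.2 A matching lower bound

One might hope that maximizing $\mathcal G^t$ gives a better rate than merely staying in $\mathcal P^t$. In the worst case it does not.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is an $A_0$ with the following property. For all $A\ge A_0$ and $T\ge A\log A$ there is a prior with independent entries, each supported on at most two points of $[0,\sqrt2]$, such that with standard Gaussian noise VBOS has*
$$\mathrm{BayesRegret}(T)\ge(1-\epsilon)\sqrt{\tfrac12AT\log A},$$
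*however it chooses among maximizers.*

As $A\to\infty$ the two theorems agree up to a factor of four.

In the construction one arm is known to have mean just below $D/2$, for a suitable $D$. Each of the others has mean $D$ with probability $1/(A\log A)$ and mean zero otherwise, so the known arm is almost certainly the best. However, an arm whose posterior probability of having mean $D$ is only $A^{-2}$ still receives a bonus of about $D/2$ when played with probability $1/A$. VBOS therefore keeps testing the unknown arms and never plays the known one.

### 2.3 Gap-dependent regret

The prior in Theorem 2 depends on $T$. For a fixed prior the regret is often far smaller. Let $d_i=\max_j\mu_j-\mu_i$ be the gap of arm $i$.

**Theorem 3.** *There is a universal constant $C$ such that every optimistic algorithm satisfies*
$$\mathrm{BayesRegret}(T)\le C\log(AT)\ \mathbb E\sum_{i\ne i^\star}\min\Big\{\frac1{d_i},\sqrt T\Big\}+C.$$
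*If each $\mu_i$ has a conditional density bounded by $\kappa$ given the other entries, the regret is $O\big(A(1+\kappa\log T)\log(AT)\big)$.*

The density condition holds for every non-degenerate Gaussian prior. For such a prior, the bounds for VBOS in [12, 13] grow at least like $\sqrt T$, while Theorem 3 grows like $\log^2T$.

## 3 Ordered policies and a tighter variational approach

### 3.1 The ordered optimistic set

TS is optimistic because its probabilities are the posterior means of the indicators $\mathbf 1\{i=i^\star\}$, and weighting the arms by these indicators gives $\max_i\mu_i$. The indicators also never favor a worse arm over a better one. We keep both properties.

**Definition 2.** The ordered optimistic set $\mathcal Q^t$ consists of the policies $\pi\in\Delta_A$ for which there are weights $w\in[0,1]^A$, depending measurably on $\mu$ and $\mathcal F_t$, such that
$$\mathbb E^tw=\pi,\qquad \mathbb E^t\sum_iw_i\mu_i\ge\mathbb E^t\max_i\mu_i,\qquad w_{i_1}\ge w_{i_2}\ge\dots\ge w_{i_A}.$$

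The weights have to sum to one only in expectation.

**Lemma 2.** *The set $\mathcal Q^t$ is convex, contains the TS policy, and is contained in $\mathcal P^t$.*

### 3.2 Threshold sampling

Although Definition 2 refers to the joint posterior, the marginals suffice to find a member of $\mathcal Q^t$. Consider the objective
$$\mathcal S^t(\pi)=\sum_{i=1}^A\inf_{c\in\mathbb R}\big(\pi_ic+\mathbb E^t(\mu_i-c)_+\big).$$
It is concave for every posterior, since each term is an infimum of affine functions.

**Lemma 3.** *There are $c\in\mathbb R$ and $\theta\in[0,1]$ for which the numbers*
$$\pi_i=\mathbb P^t(\mu_i>c)+\theta\,\mathbb P^t(\mu_i=c)\tag{4}$$
*sum to one. This policy maximizes $\mathcal S^t$ over $\Delta_A$ and belongs to $\mathcal Q^t$.*

We call the resulting algorithm *threshold sampling*. The sum of the probabilities in (4) is monotone in $c$, so finding the threshold is a one-dimensional search. The parameter $\theta$ matters only when the marginals have atoms.

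> **Algorithm 1** Threshold sampling for bandits
>
> **for** round $t=1,2,\dots$ **do**
> - find $c$ and $\theta$ such that the policy $\pi^t$ given by (4) sums to one
> - sample $a_t\sim\pi^t$

### 3.3 Regret analysis

**Theorem 4.** *Every algorithm with $\pi^t\in\mathcal Q^t$ in all rounds, and in particular threshold sampling, satisfies*
$$\mathrm{BayesRegret}(T)\le14\sqrt{AT}+3A\sqrt{\log A}.$$
*For $T\ge A\log A$ this is at most $17\sqrt{AT}$.*

When $T\ge A$, every algorithm has regret $\Omega(\sqrt{AT})$ on some prior [4], so this order is optimal. By Lemma 2, Theorem 3 also applies. Threshold sampling thus has the minimax rate and a logarithmic gap-dependent bound at once, with nothing to tune.

The ordering helps for the following reason. Without it, the weights can single out whichever of the $A$ arms is currently the most underestimated, and this maximum costs $\sqrt{\log A}$. Ordered weights can reach the arm of rank $k$ only by giving at least as much weight to the $k-1$ arms above it. The maximum of $A$ estimation errors is then replaced by the maximum of a random walk with negative drift, whose expectation is bounded independently of $A$.

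## 4 Connections and interpretations

**Risk measures.** The quantity $\mathbb EX+b_X(-\log p)$ is the entropic value-at-risk of $X$ at tail level $p$ [1]. The objective $\mathcal S^t$ replaces it by the smaller conditional value-at-risk [15]. The maximum of $\mathcal S^t$ is $c+\sum_i\mathbb E^t(\mu_i-c)_+$, which is the bound of Lai and Robbins on an expected maximum with given marginals [9].

**Probability of maximality.** For Gaussian marginals, the policy (4) and its variational description are due to Menet et al. [11]. They call it F-LITE and use it to approximate the TS probabilities. Petriconi et al. [14] consider it as a bandit algorithm and note that it has no established regret guarantee. Theorems 3 and 4 provide Bayesian guarantees, and do not require the policy to be close to that of TS.

**Upper confidence bounds.** The closest result to Theorem 4 is the $14\sqrt{AT}$ bound of Bubeck and Liu [6] for TS with rewards in $[0,1]$. Like them, we combine the regret decomposition of Russo and Van Roy [16] with confidence bounds in the style of MOSS [3]. Their argument needs to control only the optimal arm, whereas ours must control a set of arms whose size depends on the noise. We do this with Kingman's bound for queues [7]. For TS itself a much smaller constant is known [10], and we do not improve it.

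**Logarithmic Bayesian regret.** Lai [8] showed that $\log^2T$ is the optimal order for smooth priors on exponential families. Atsidakou et al. [2] proved finite-time bounds of this order for Bayes-UCB with Gaussian and beta priors, and for UCB1. Their proofs use the fact that the chosen arm has the largest index. An optimistic policy satisfies only one inequality, averaged over the arms and the posterior. Theorem 3 therefore uses a self-bounding argument, an idea we take from the analysis of Tsallis-INF [19].

## 5 Zero-sum two-player games

Lemma 1 also applies to the matrix games of [13]. The payoff matrix $R\in\mathbb R^{m\times A}$ has columns $R_j$ and value $V^\star$. In round $t$ the agent draws a column from $\pi^t$, and the opponent independently draws a row from an $\mathcal F_t$-measurable $\lambda^t\in\Delta_m$. Both choices are observed, along with a noisy sample $r_t$ of the selected entry. The $mA$ entries satisfy the assumptions we made on arms. Following [13], a policy is optimistic if
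$$\mathbb E^tV^\star\le\sum_{j:\pi_j>0}\pi_j\big(\lambda^\top\mathbb E^tR_j+b^t_{\lambda^\top R_j}(-\log\pi_j)\big)\quad\text{for all }\lambda\in\Delta_m,\tag{5}$$
where $b^t$ denotes the bonus under $\mathbb P^t$.

**Corollary 1.** *If every $\pi^t$ satisfies (5), then*
$$\mathbb E\sum_{t=1}^T(V^\star-r_t)\le\big(\sqrt{8\log A+14}+3\big)\sqrt{mAT}.$$

This removes the factor $\sqrt{\log T}$ from [13, Thm. 3]. The improvement is specific to optimistic policies, since for bounded payoffs adversarial bandit algorithms avoid the dependence on $m$ altogether [3].

## 6 Conclusion

The worst-case Bayesian regret of the optimistic set, and of VBOS, has order $\sqrt{AT\log A}$. Requiring the weights behind a policy to respect the order of the arms lowers this to the minimax rate, and threshold sampling meets the requirement using only marginals. All of these algorithms also have logarithmic gap-dependent regret.

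Several questions remain. We have not found the exact leading constant in Theorem 1. Our lower bound uses two-point priors, and does not decide whether VBOS loses a factor $\sqrt{\log A}$ on Gaussian priors. Finally, we do not know the right analogue of the ordering condition for saddle-point problems, where the ranking of the arms depends on the opponent.

## A Appendix

Let $n_i^t$ be the number of pulls of arm $i$ before round $t$, and let $N_i=n_i^{T+1}$. Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$, with $\hat\mu_{i,0}=\mathbb E\mu_i$. Put
$$\sigma_n=\max\{n,1\}^{-1/2},\qquad Z_{i,n}=(\mu_i-\hat\mu_{i,n})/\sigma_n.$$
Each $Z_{i,n}$ is $1$-sub-Gaussian. For the arm pulled in round $t$ we abbreviate $n_t=n^t_{a_t}$, $s_t=\sigma_{n_t}$ and $Z_t=Z_{a_t,n_t}$. The pair $(a_t,n_t)$ takes each value in at most one round.

For any nonincreasing $f\ge0$,
$$\sum_{n\ge0}\sigma_nf(1/\sigma_n)\le2\int_0^\infty f(u)\,du.\tag{6}$$
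Indeed, the first two terms sum to $2f(1)\le2\int_0^1f$, and $\sigma_n\le2(\sqrt n-\sqrt{n-1})$ for $n\ge2$. Taking $f$ to be the indicator of $[0,\sqrt{N_i}]$, and then using Cauchy–Schwarz, we get
$$\sum_{t:a_t=i}s_t\le2\sqrt{N_i},\qquad\sum_{t=1}^Ts_t\le2\sqrt{AT}.\tag{7}$$

**Lemma 1** (restated). *If $y_t\ge0$ and $\mathbb E\sum_te^{y_t}\le BT$, then $\mathbb E\sum_tb^t_{a_t}(y_t)\le(\sqrt{8\log B+14}+3)\sqrt{AT}$.*

*Proof.* We apply Lemma 4, stated next, three times. Let $c_0=\sqrt{8/e}$, and note that $B\ge1$. For any $\lambda\in\mathbb R$ and any $i,n$,
$$\mathbb E\sum_te^{\lambda Z_t-\lambda^2/2}\,\mathbf 1\{a_t=i,n_t=n\}\le\mathbb Ee^{\lambda Z_{i,n}-\lambda^2/2}\le1.$$
So the variables $e^{\lambda Z_t-\lambda^2/2}$ satisfy condition (a) of Lemma 4. Taking $\lambda=-\sqrt{c_0}$ and using (7) gives
$$-\mathbb E\sum_ts_tZ_t\le2\sqrt{c_0}\sqrt{AT}\le2.62\sqrt{AT}.\tag{8}$$

Now fix $\lambda>0$ and let $V_t=\mathbb E[e^{\lambda Z_t-\lambda^2/2}\mid\mathcal F_t,a_t]$. These variables also satisfy (a), by the tower property. The variables $e^{y_t}/B$ satisfy condition (b).

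Conditioning on $a_t$ in addition to $\mathcal F_t$ does not change the posterior. Under this conditioning, $\mu_{a_t}$ equals $s_tZ_t$ plus a constant. The choice $\tau=s_t/\lambda$ in (2) therefore gives
$$b^t_{a_t}(y_t)\le\frac{s_t}\lambda\Big(\frac{\lambda^2}2+\log B+\log V_t+\log\frac{e^{y_t}}B\Big)-s_t\,\mathbb E[Z_t\mid\mathcal F_t,a_t].$$
Sum over $t$ and use (7), Lemma 4 and (8):
$$\mathbb E\sum_tb^t_{a_t}(y_t)\le\Big(\lambda+\frac{2\log B+2c_0}\lambda+2.62\Big)\sqrt{AT}.$$
The best $\lambda$ makes the first two terms sum to $\sqrt{8\log B+8c_0}$, and $8c_0<14$. ∎

**Lemma 4.** *Let $V_1,\dots,V_T$ be positive random variables that satisfy one of the following:*

*(a) $\mathbb E\sum_tV_t\mathbf 1\{a_t=i,n_t=n\}\le1$ for all $i$ and $n$;*

*(b) $\mathbb E\sum_tV_t\le T$.*

*Then $\mathbb E\sum_ts_t\log V_t\le\sqrt{8AT/e}$.*

*Proof.* Fix $\alpha>0$. We use $\log v\le z+ve^{-z-1}$, which holds for all $v>0$ and $z\in\mathbb R$.

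In case (a), take $z=\alpha/s_t$. By (6),
$$\mathbb E\sum_ts_t\log V_t\le\alpha T+\frac Ae\sum_{n\ge0}\sigma_ne^{-\alpha/\sigma_n}\le\alpha T+\frac{2A}{e\alpha}.$$
In case (b), take $z=\log(s_t/(e\alpha))$, so that $s_t\log V_t\le\alpha V_t+s_t\log(s_t/(e\alpha))$. By (6) again,
$$\mathbb E\sum_ts_t\log V_t\le\alpha T+A\sum_{n\ge0}\sigma_n\Big(\log\frac{\sigma_n}{e\alpha}\Big)_+\le\alpha T+\frac{2A}{e\alpha}.$$
Minimizing over $\alpha$ finishes both cases. ∎

**Theorem 1** (restated). *Every optimistic algorithm has regret at most $(\sqrt{8\log A+14}+3)\sqrt{AT}$.*

*Proof.* For $y_t=-\log\pi^t_{a_t}$ we have $\mathbb E^te^{y_t}=|\{i:\pi_i^t>0\}|\le A$. Combine (3) with Lemma 1 for $B=A$. ∎

**Theorem 2** (restated). *For $A\ge A_0(\epsilon)$ and $T\ge A\log A$, VBOS has regret at least $(1-\epsilon)\sqrt{AT\log(A)/2}$ on some product of priors with at most two support points, with standard Gaussian noise.*

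*Proof.* Set
$$L=\log A,\quad D=\sqrt{2AL/T},\quad p=\frac1{AL},\quad\delta=L^{-1/4},\quad M=(1+\delta)T/A.$$
Let $\mu_1=(1-\epsilon/2)D/2$ be deterministic. For $i\ge2$, independently, let $\mu_i=D$ with probability $p$ and $\mu_i=0$ otherwise. Since $D\le\sqrt2$, Hoeffding's lemma shows that the prior satisfies our assumptions. All limits below are as $A\to\infty$ and are uniform in $T$.

*A likely event.* Let $S_{i,n}=\eta_{i,1}+\dots+\eta_{i,n}$. Call an arm $i\ge2$ *atypical* if $DS_{i,n}<-\delta L$ for some $n\le M$. We have $MD^2=2(1+\delta)L\le4L$. By the sub-Gaussian maximal inequality, each arm is atypical with probability at most
$$\exp\Big(-\frac{\delta^2L^2}{2MD^2}\Big)\le e^{-\sqrt L/8}=o(\delta).$$
Let $E$ be the event that $\mu_i=0$ for all $i\ge2$ and at most $\delta A/4$ arms are atypical. A union bound and Markov's inequality give $\mathbb P(E)\to1$. We show that on $E$ the policy has $\pi_1^t=0$ in every round $t\le T$.

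*An arm with a large bonus.* At most $T/M=A/(1+\delta)$ arms have been pulled more than $M$ times. For large $A$, the number of typical arms $i\ge2$ with $n_i^t\le M$ is therefore at least
$$A-1-\frac A{1+\delta}-\frac{\delta A}4\ge\frac{\delta A}2.$$
One of them has $\pi_i^t\le x_0:=2/(\delta A)$. Fix this arm and put $n=n_i^t$. On $E$ its observed rewards sum to $S_{i,n}$, so Bayes' rule gives
$$\frac1{\mathbb P^t(\mu_i=D)}=1+\frac{1-p}p\,e^{nD^2/2-DS_{i,n}}\le\frac{e^{(1+2\delta)L}}p=:e^\ell,$$
where $\ell=(2+o(1))L$. Define
$$\rho(y)=\mathbb E^t\mu_i+b_i^t(y)=\inf_{\tau>0}\tau\big(\log\mathbb E^te^{\mu_i/\tau}+y\big).$$
Since $\mathbb E^te^{\mu_i/\tau}\ge e^{D/\tau-\ell}$, we have $\rho(\ell)\ge D$. Since $\rho$ is concave and nonnegative, $\rho(y)/y$ is nonincreasing.

*The known arm receives no mass.* Arm $i$ contributes $g(\pi_i)$ to $\mathcal G^t$, where $g(x)=x\rho(-\log x)$ and $g(0)=0$. The function $g$ is an infimum of concave functions, and so is concave. Let $y_0=-\log x_0=(1-o(1))L$, which is at most $\ell$. The right derivative of $g$ at any point of $[0,x_0]$ is at least
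$$\begin{aligned}\frac{g(2x_0)-g(x_0)}{x_0}&=2\rho(y_0-\log2)-\rho(y_0)\\&\ge\frac{\rho(y_0)}{y_0}(y_0-2\log2)\\&\ge\frac D\ell(y_0-2\log2)=\Big(\frac12-o(1)\Big)D.\end{aligned}$$
For large $A$ this exceeds $\mu_1$. Arm $1$ contributes exactly $\pi_1\mu_1$ to $\mathcal G^t$. If $\pi_1^t$ were positive, moving a little mass from arm $1$ to arm $i$ would increase $\mathcal G^t$. Hence $\pi_1^t=0$.

On $E$ every round therefore costs $\mu_1$, and off $E$ the cost is nonnegative. The regret is at least
$$\mathbb P(E)\,T\mu_1=\mathbb P(E)\,(1-\epsilon/2)\sqrt{ATL/2},$$
which proves the claim for large $A$. ∎

**Theorem 3** (restated). *Every optimistic algorithm has regret at most $C\log(AT)\,\mathbb E\sum_{i\ne i^\star}\min\{1/d_i,\sqrt T\}+C$. This is $O(A(1+\kappa\log T)\log(AT))$ if the conditional densities are bounded by $\kappa$.*

*Proof.* Let $y_t=-\log\pi^t_{a_t}$.

*Epochs.* Fix an arm $i$. Let $\ell_k=\lfloor2^{k-1}\rfloor$ for $k\ge0$, which gives the sequence $0,1,2,4,\dots$. Let $t_k$ be the first round $t\le T$ with $n_i^t\ge\ell_k$, or $T+1$ if there is none, and put $t_{-1}=1$. Epoch $k$ consists of the rounds $t_k\le t<t_{k+1}$. Only the epochs $k<K:=2+\lfloor\log_2T\rfloor$ can be nonempty.

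Put $m_0=1$ and $Y_0=\mu_i-\mathbb E\mu_i$. For $k\ge1$ put
$$m_k=\ell_k-\ell_{k-1},\qquad Y_k=-\frac1{\sqrt{m_k}}\sum_{n=\ell_{k-1}+1}^{\ell_k}\eta_{i,n}.$$
Epoch $k$ contains at most $m_{k+1}\le2m_k$ pulls of arm $i$, and at each of them $m_k^{-1/2}\le2s_t$.

During epoch $k$ the agent knows $\mu_i-Y_k/\sqrt{m_k}$, because it is either the prior mean or an average of observed rewards. Hence $b_i^t$ is $m_k^{-1/2}$ times the bonus of $Y_k$ under $\mathbb P^t$. Define
$$\Gamma_k=\max_{t_k\le t<t_{k+1}}\log\mathbb E^te^{Y_k^2/4},\qquad G_i=\sum_{k=0}^{K-1}(1+\Gamma_k),$$
with $\Gamma_k=0$ for an empty epoch.

*An exponential moment.* Given $\mathcal F_{t_{k-1}}$, the variable $Y_k$ is $1$-sub-Gaussian. For $k=0$ this is the assumption on the prior. For $k\ge1$ it holds because none of the noise terms in $Y_k$ has been used before round $t_{k-1}$. The standard bound for sub-Gaussian squares gives $\mathbb E[e^{Y_k^2/4}\mid\mathcal F_{t_{k-1}}]\le\sqrt2$.

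Doob's maximal inequality for the martingale $\mathbb E^te^{Y_k^2/4}$ now gives $\mathbb P(\Gamma_k>x\mid\mathcal F_{t_{k-1}})\le\sqrt2e^{-x}$. Therefore
$$\mathbb E[e^{\Gamma_k/2}\mid\mathcal F_{t_{k-1}}]\le\int_0^\infty\min\{1,\sqrt2/u^2\}\,du=2^{5/4}\le e.$$
The variables $\Gamma_0,\dots,\Gamma_{k-2}$ are $\mathcal F_{t_{k-1}}$-measurable. We can thus iterate this bound over the even $k$ and over the odd $k$ separately. Cauchy–Schwarz combines the two into $\mathbb E\exp(\frac14\sum_k\Gamma_k)\le e^{K/2}$, so $\mathbb Ee^{G_i/4}\le e^K$.

Let $H=\max_iG_i+\max_ty_t$, which is at least $1$. Since $\mathbb E\max_te^{y_t}\le AT$, another use of Cauchy–Schwarz gives
$$\mathbb Ee^{H/8}\le(Ae^K\cdot AT)^{1/2}\le(AT)^{c_1}\tag{9}$$
for a universal constant $c_1$.

*Two bounds on the bonuses.* The first inequality of Lemma 5 below, together with (7), gives
$$\sum_{t:a_t=i}b_i^t(y_t)\le\sum_{t:a_t=i}8s_t\sqrt H\le16\sqrt{HN_i}.\tag{10}$$
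The second inequality of Lemma 5 and Cauchy–Schwarz give
$$\sum_{t:a_t=i}b_i^t(y_t)\le6\Big(\sum_{k<K}2m_k\frac{1+\Gamma_k}{m_k}\Big)^{1/2}\Big(\sum_{t:a_t=i}y_t\Big)^{1/2}\le9\Big(H\sum_{t:a_t=i}y_t\Big)^{1/2}.\tag{11}$$
Both hold almost surely for every arm. We use (11) for $i^\star$ and (10) for the other arms.

*Self-bounding.* Write $\bar H=\mathbb E[H\mid\mu]$ and $\bar N_i=\mathbb E[N_i\mid\mu]$. Because $-x\log x\le1-x$,
$$\mathbb E\Big[\sum_{t:a_t=i^\star}y_t\,\Big|\,\mu\Big]=\mathbb E\Big[\sum_t-\pi^t_{i^\star}\log\pi^t_{i^\star}\,\Big|\,\mu\Big]\le\sum_{i\ne i^\star}\bar N_i.$$
By (3), (10), (11) and Cauchy–Schwarz conditionally on $\mu$, the regret is at most $25\,\mathbb E\sum_{i\ne i^\star}\sqrt{\bar H\bar N_i}$. It also equals $\mathbb E\sum_{i\ne i^\star}d_i\bar N_i$, which is finite. Subtracting this identity from twice the inequality gives
$$\mathrm{BayesRegret}(T)\le\mathbb E\sum_{i\ne i^\star}\Big(50\sqrt{\bar H\bar N_i}-d_i\bar N_i\Big).$$
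Each summand is at most $625\bar H/d_i$, and also at most $50\sqrt{\bar HT}$. As $\bar H\ge1$, the regret is at most $625\,\mathbb E[\bar HJ]=625\,\mathbb E[HJ]$, where
$$J=\sum_{i\ne i^\star}\min\{1/d_i,\sqrt T\}\le A\sqrt T.$$
Take $h=8(c_1+1)\log(AT)$. By (9), $\mathbb E(H-h)_+\le8e^{-h/8}\,\mathbb Ee^{H/8}\le8/(AT)$. Hence $\mathbb E[HJ]\le h\,\mathbb EJ+8$, which proves the first claim.

For the second claim, the event $\{i\ne i^\star,\ d_i\le x\}$ places $\mu_i$ in an interval of length $x$ determined by the other entries. Its probability is at most $\kappa x$. Thus
$$\mathbb EJ\le A\int_0^{\sqrt T}\min\{1,\kappa/u\}\,du\le A\big(1+\tfrac\kappa2\log T\big).\qquad∎$$

The second inequality of the next lemma is a form of the weighted Pinsker inequality [5]. We include a direct proof.

**Lemma 5.** *If $\log\mathbb Ee^{Y^2/4}\le\Gamma$, then for all $y\ge0$,*
$$b_Y(y)\le4\sqrt{\Gamma+y}\qquad\text{and}\qquad b_Y(y)\le6\sqrt{(1+\Gamma)y}.$$

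*Proof.* From $\lambda Y\le Y^2/4+\lambda^2$ we get $\log\mathbb Ee^{\lambda Y}\le\Gamma+\lambda^2$. Jensen's inequality gives $|\mathbb EY|\le2\sqrt\Gamma$. Optimizing over $\lambda=1/\tau$ in (2) gives $b_Y(y)\le2\sqrt{\Gamma+y}+2\sqrt\Gamma$. This proves the first inequality, and also the second when $y\ge1$.

For $y<1$, let $W=Y/(2\sqrt{1+\Gamma})$ and $0<\lambda\le1$. Jensen's inequality gives $\mathbb Ee^{\lambda^2W^2}\le e^{\lambda^2}$. Using $\log x\le x-1$ and $e^x\le x+e^{x^2}$,
$$\log\mathbb Ee^{\lambda W}-\lambda\mathbb EW\le e^{\lambda^2}-1\le2\lambda^2.$$
So $b_W(y)\le\inf_{0<\lambda\le1}(2\lambda+y/\lambda)\le3\sqrt y$. Rescaling completes the proof. ∎

**Lemma 2** (restated). *The set $\mathcal Q^t$ is convex, contains the TS policy, and is contained in $\mathcal P^t$.*

*Proof.* The conditions of Definition 2 are linear in $(\pi,w)$, which gives convexity. The weights $w_i=\mathbf 1\{i=i^\star\}$ give the TS policy.

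Now let $\pi\in\mathcal Q^t$ have weights $w$. If $\pi_i=0$ then $w_i=0$ almost surely. If $\pi_i>0$, apply Jensen's inequality under the law with density $w_i/\pi_i$, as in [13, Lem. 1]. For every $\tau>0$,
$$\frac{\mathbb E^t[w_i\mu_i]}{\pi_i}\le\tau\log\frac{\mathbb E^t[w_ie^{\mu_i/\tau}]}{\pi_i}\le\tau\big(\log\mathbb E^te^{\mu_i/\tau}-\log\pi_i\big).$$
Take the infimum over $\tau$, multiply by $\pi_i$ and sum over $i$. This gives $\mathcal G^t(\pi)\ge\mathbb E^t\sum_iw_i\mu_i\ge\mathbb E^t\max_i\mu_i$. ∎

**Lemma 3** (restated). *A policy of the form (4) exists, maximizes $\mathcal S^t$, and belongs to $\mathcal Q^t$.*

*Proof.* The function $F(x)=\sum_i\mathbb P^t(\mu_i>x)$ is right-continuous and decreases from $A\ge2$ to $0$. So $c=\inf\{x:F(x)\le1\}$ is finite and $F(c)\le1\le F(c-)$. A suitable $\theta$ therefore exists.

Let $w_i=\mathbf 1\{\mu_i>c\}+\theta\mathbf 1\{\mu_i=c\}$. These weights are ordered and have posterior mean $\pi$. Since $w_i(\mu_i-c)=(\mu_i-c)_+$ and $\sum_i\pi_i=1$,
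$$V:=\mathbb E^t\sum_iw_i\mu_i=c+\sum_i\mathbb E^t(\mu_i-c)_+\ge\mathbb E^t\max_i\mu_i.$$
Hence $\pi\in\mathcal Q^t$.

Using this same $c$ in every infimum shows that $\mathcal S^t(\pi')\le V$ for all $\pi'\in\Delta_A$. On the other hand, $\mathbb E^t[w_i\mu_i]\le\pi_ic'+\mathbb E^t(\mu_i-c')_+$ for every $c'$, so $\mathcal S^t(\pi)\ge V$. ∎

**Theorem 4** (restated). *If $\pi^t\in\mathcal Q^t$ in all rounds, the regret is at most $14\sqrt{AT}+3A\sqrt{\log A}$.*

*Proof.* For $j\ge0$ let $k_j=2^{-j}T/A$ and $u_j=\sqrt{2j/k_j}$, and put $k_{-1}=\infty$. Define $\beta(x)=u_j$ for $k_j\le x<k_{j-1}$, and $\beta(0)=\sqrt{2\log T}$. The function $\beta$ is nonincreasing on $(0,\infty)$ and vanishes for $x\ge T/A$. With $r=2^{-1/2}$, Cauchy–Schwarz gives $\sum_{j\ge1}\sqrt j\,r^j\le r(1-r)^{-3/2}$. Thus
$$\sum_{n\ge1}\beta(n)\le\int_0^\infty\beta(x)\,dx=\sqrt{2T/A}\sum_{j\ge1}\sqrt j\,r^j\le6.31\sqrt{T/A}.\tag{12}$$

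Let $U_i^t=\hat\mu_{i,n_i^t}+\beta(n_i^t)$, and let $w^t$ be the weights of $\pi^t$. Since $U^t$ is $\mathcal F_t$-measurable, $\mathbb E^t\sum_iw_i^tU_i^t=\mathbb E^tU^t_{a_t}$. Definition 2 then gives
$$\mathrm{BayesRegret}(T)\le\mathbb E\sum_t(U^t_{a_t}-\mu_{a_t})+\mathbb E\sum_t\sum_iw_i^t(\mu_i-U_i^t).\tag{13}$$

*The first sum.* We have $U^t_{a_t}-\mu_{a_t}=\beta(n_t)-s_tZ_t$. By (12) and (8), the first sum in (13) is at most
$$A\sqrt{2\log T}+(6.31+2.62)\sqrt{AT}.\tag{14}$$

*The second sum.* Define the largest underestimate of arm $i$ after its first pull,
$$X_i=\sup_{n\ge1}\big(\mu_i-\hat\mu_{i,n}-\beta(n)\big)_+.$$
Then $\mu_i-U_i^t\le X_i+(Z_{i,0}-\beta(0))_+$. Since $0\le w_i^t\le1$, the terms involving $Z_{i,0}$ contribute at most
$$AT\int_0^\infty e^{-(\beta(0)+x)^2/2}\,dx\le A\sqrt{\pi/2}.\tag{15}$$

It remains to bound $\mathbb E\sum_iw_i^tX_i$. Given $\mu$, the $X_i$ are independent, because each is a function of the noise of one arm. For $x>0$, the process $\exp(xn(\mu_i-\hat\mu_{i,n})-nx^2/2)$ is a supermartingale in $n$ that starts at one. Its maximal inequality gives, for every real $k>0$,
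$$\mathbb P\big(\mu_i-\hat\mu_{i,n}\ge x\text{ for some }n\ge k\mid\mu\big)\le e^{-kx^2/2}.$$
A union bound over the intervals $[k_j,k_{j-1})$ yields
$$\mathbb P(X_i>x\mid\mu)\le\min\Big\{1,\sum_{j\ge0}e^{-k_j(u_j+x)^2/2}\Big\}.$$
Let $X\ge0$ be a random variable whose tail function is the right-hand side. For $j\ge1$ the $j$th term is at most $e^{-j-k_ju_jx}$. Integrating against $2x\,dx$,
$$\mathbb EX^2\le\frac2{k_0}+\sum_{j\ge1}\frac{2e^{-j}}{(k_ju_j)^2}=\frac AT\Big(2+\sum_{j\ge1}\frac{(2/e)^j}j\Big)<3.34\,\frac AT=:v^2.$$

Now we use the ordering. Let $S_k=\sum_{l\le k}(X_{i_l}-v)$, with $S_0=0$, and set $w^t_{i_{A+1}}=0$. Summation by parts gives
$$\sum_iw_i^t(X_i-v)=\sum_{k=1}^A(w^t_{i_k}-w^t_{i_{k+1}})S_k\le\max_{0\le k\le A}S_k,$$
because the coefficients are nonnegative and sum to at most one. Given $\mu$ the ranking is fixed, so Lemma 6 below shows that the maximum has expectation at most $v$. Also $\mathbb E\sum_iw_i^t=1$. Therefore
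$$\mathbb E\sum_t\sum_iw_i^tX_i\le2vT\le3.66\sqrt{AT}.\tag{16}$$

*Combining the bounds.* Adding (14), (15) and (16), the regret is at most
$$12.59\sqrt{AT}+A\sqrt{2\log T}+A\sqrt{\pi/2}.$$
Since $\log T\le\log A+T/(eA)$, we have $A\sqrt{2\log T}\le A\sqrt{2\log A}+0.86\sqrt{AT}$. Finally, $\sqrt{2\log A}+\sqrt{\pi/2}\le3\sqrt{\log A}$ for $A\ge2$. ∎

The next lemma is a version of Kingman's bound [7].

**Lemma 6.** *Let $X_1,\dots,X_A$ be independent, and let each be stochastically dominated by a random variable $X\ge0$ with $\mathbb EX^2<v^2$, where $v>0$. Then*
$$\mathbb E\max_{0\le k\le A}\sum_{l\le k}(X_l-v)\le v.$$

*Proof.* The maximum is nondecreasing in each $X_l$, so we may assume that $X,X_1,\dots,X_{A+1}$ are independent and identically distributed. Let $W_n=\max_{0\le k\le n}\sum_{l\le k}(X_l-v)$. Then $W_{A+1}\ge W_A\ge0$. Separating the first step shows that $W_{A+1}$ has the law of $(W_A+X-v)_+$. Hence
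$$\mathbb EW_A^2\le\mathbb E(W_A+X-v)^2=\mathbb EW_A^2-2(v-\mathbb EX)\,\mathbb EW_A+\mathbb E(X-v)^2.$$
From $\mathbb EX^2<v^2$ we get $v-\mathbb EX>0$ and $\mathbb E(X-v)^2\le2v(v-\mathbb EX)$. It follows that $\mathbb EW_A\le v$. ∎

**Corollary 1** (restated). *Under (5), $\mathbb E\sum_t(V^\star-r_t)\le(\sqrt{8\log A+14}+3)\sqrt{mAT}$.*

*Proof.* The expression minimized in (2) is jointly convex in $(X,\tau)$, being the perspective of a convex functional plus a linear term. So $b_X(y)$ is convex in $X$. Taking $\lambda=\lambda^t$ in (5),
$$\mathbb E^t(V^\star-r_t)\le\sum_{j:\pi_j^t>0}\ \sum_{i=1}^m\lambda_i^t\pi_j^t\,b^t_{R_{ij}}(-\log\pi_j^t).$$
Regard the entries of $R$ as $mA$ arms, where $(i,j)$ is pulled with probability $\lambda_i^t\pi_j^t$. Let $j_t$ be the column drawn in round $t$, and put $y_t=-\log\pi^t_{j_t}$. The right-hand side is then the conditional expectation of the bonus of the pulled entry at level $y_t$. Since $\mathbb E^te^{y_t}\le A$, Lemma 1 applies with $mA$ arms and $B=A$. ∎
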